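# The Exact Cost of Keeping the K Most Probable Hyperstates in a Bayes-Adaptive Tiger Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-Adaptive POMDP can be monitored by keeping only its $K$ most probable hyperstates. We determine how much this costs in model accuracy on a variant of Tiger. The tiger is placed uniformly, the agent listens once per episode, and the sensor is either correct or silent, with unknown silence probabilities $p$ and $q$ on the two sides. We take $K$ even and break ties by count vector. As $K\to\infty$, $K$ times the model error converges in probability to an explicit constant, uniformly over all episodes beyond $K^2$ times a power of $\ln K$. The constant is given by Spitzer's series for a random walk and is discontinuous in $p/q$. It is nonzero on an open dense set of models, and whenever $q>2p$. For those models, a growing particle budget must be of order $\sqrt n$, up to logarithms, to match the exact belief after $n$ episodes. A different deterministic rule, tailored to this problem, achieves the same rate with two particles.

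# 1 Introduction

Ross, Chaib-draa and Pineau [1, 2] model learning under partial observability by adding Dirichlet counts to the hidden state. The support of the resulting belief grows with time and has to be reduced. Their *Most Probable* monitor keeps the $K$ heaviest hyperstates after each update, and it performs well on Tiger with few particles. However, the discarded hyperstates are alternative accounts of the data, so every truncation also affects what is learned. We ask how small the resulting error can be.

Keeping the heaviest hypotheses is an old idea [3]. It has been justified as a variational approximation that becomes exact as $K\to\infty$ for fixed data [4], and as a one-step predictive projection [5]. Committing to a single assignment of the hidden variables is known to give asymptotically biased estimates [6]. Randomized pruning can preserve weights in expectation [7], and random particle filters have bias $O(1/K)$ per step for additive statistics under mixing assumptions [8]. We know of no earlier result that gives the long-run learning error of the deterministic rule as a function of $K$.

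There are two obstacles: (1) the retained set is chosen using estimates that are themselves biased by earlier choices, and (2) the bias originates in the few lightest particles, where a Gaussian approximation is too coarse. We handle the first by comparing the retained set, in likelihood-ratio order [9], with a window moving at constant speed. We handle the second with ladder heights [10, 11]. That a cutoff shifts the speed of a front is an idea of Brunet and Derrida [12], and comparing selection with killing along a line is used in [13]. Both concern branching systems. Ladder heights as boundary corrections are classical in sequential analysis [14].

For the variant of Tiger defined in Section 3, and for large even $K$, we obtain the error to first order in $1/K$. This is both a lower bound and a guarantee that is uniform in time. In particular, no general guarantee for Most Probable can promise a long-run model error of $o(1/K)$.

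# 2 Bayes-Adaptive POMDP

We use the model of [1] with known transition probabilities $T$ and unknown observation probabilities. A *hyperstate* $(s,\psi)$ consists of a hidden state and a vector of observation counts. Normalizing the rows of $\psi$ gives the estimates $O_\psi$.

After action $a$ and observation $z$, a hyperstate $(s,\psi)$ passes its weight, multiplied by $T^{sas'}O_\psi^{s'az}$, to $(s',\psi+\delta^a_{s'z})$. Weights arriving at the same hyperstate are added. Known rows carry no counts. Most Probable performs this update, keeps the $K$ largest weights, and normalizes.

As in [1], the model error $WL1(b)$ of a belief $b$ is the average under $b$ of the $L_1$ distance between the estimated and true probabilities.

# 3 Tiger with Silences

## 3.1 The Model

In each episode the tiger is placed on the left or right with probability $1/2$. The agent listens once and then opens either door, which yields no information and starts the next episode.

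Listening either reveals the correct side or returns *Silence*, much like the *Unseen* observation in the Follow domain of [1]. Silence has probability $p$ on the left and $q$ on the right. Both lie in $(0,1)$ and are unknown. They have independent Beta priors with positive integer counts, whose sum we call $n_0$. Probabilities refer to the fixed true pair $(p,q)$ unless stated otherwise. We put
$$r=p+q,\qquad v=p/r .$$

Let $a_L,a_R$ be the prior counts of Silence. Let $h_L,h_R$ be the current counts of the two revealing observations, prior included. After $m$ silences, a count vector is determined by the number $x$ of silences that it attributes to the left. Its estimates are
$$\hat p=\frac{a_L+x}{a_L+x+h_L},\qquad \hat q=\frac{a_R+m-x}{a_R+m-x+h_R},\tag{1}$$
and its $L_1$ error is $2|\hat p-p|+2|\hat q-q|$.

## 3.2 Most Probable as a Moving Window

Truncation occurs only when a door is opened. At that moment each count vector appears in two hyperstates of equal weight. **Throughout, $K=2k$ is even, and ties are broken so that these two hyperstates are kept or discarded together.** The monitor therefore keeps the $k$ heaviest values of $x$. Write $b_n$ for its belief after $n$ episodes.

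Let $I_m$ be the set of values kept after the $m$-th silence, with $I_0=\{0\}$. Revealing observations leave this set unchanged. The surviving assignments of silences to sides are counted by
$$N_0=\mathbf 1_{\{0\}},\qquad \tilde N_m(x)=N_{m-1}(x)+N_{m-1}(x-1),\qquad N_m=\tilde N_m\mathbf 1_{I_m}.\tag{2}$$
Before truncation, the weight of $x$ is proportional to $\tilde N_m(x)G(x)$, where
$$G(x)=B(a_L+x,h_L)\,B(a_R+m-x,h_R)$$
and $B$ is the beta function. The exact belief has $\binom mx$ in place of $\tilde N_m(x)$.

**Theorem 3.1.** *Each $I_m$ is an interval of $\min(m+1,k)$ integers. When there are $k+1$ candidates, the discarded one is an endpoint.*

*Proof.* See the appendix. The weights remain strictly log-concave. □

# 4 The Error of Most Probable

## 4.1 The Constant

Let $S_j=\xi_1+\dots+\xi_j-jv$, where the $\xi_i$ are independent Bernoulli$(v)$ variables.

**Definition 4.1.** *Set*
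$$\kappa^-(v)=\sum_{j\ge1}\frac{2\Pr(S_j<0)-1}{j},\qquad \kappa^+(v)=\sum_{j\ge1}\frac{2\Pr(S_j\le0)-1}{j}.$$
*Let $\kappa(v)$ be the point of $[\kappa^-(v),\kappa^+(v)]$ closest to zero.*

Both series converge by Spitzer's theorem [10]. They are equal exactly when $v$ is irrational. We omit the argument when it is $v=p/r$.

**Theorem 4.1.**

*(a) We have $\kappa^-\ge\ln(q/(2p))$. If $q/p$ is an integer $j$, then $\kappa^-=\ln(j/2)$ and $\kappa^+=\ln((j+1)^2/(2j))$.*

*(b) Both $\kappa^\pm(v')$ tend to $\kappa^+(v)$ as $v'\downarrow v$, and to $\kappa^-(v)$ as $v'\uparrow v$.*

*(c) The function $\kappa$ is nonzero on an open dense subset of $(0,1)$.*

*Proof.* See the appendix. The series are expressed through mean ladder heights. □

## 4.2 The Error Law

**Theorem 4.2.** *In the setting of Section 3 there is a constant $A=A(p,q)$ such that, as $K\to\infty$ through even values,*
$$\sup_{n\ge K^2(\ln K)^A}\ \max_{b_n(s,\psi)>0}\Big(\big|K(\hat p-p)+(1-p)\kappa\big|+\big|K(\hat q-q)-(1-q)\kappa\big|\Big)\longrightarrow0$$
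*in probability. In particular, uniformly over the same $n$,*
$$K\cdot WL1(b_n)\longrightarrow 2(2-p-q)\,|\kappa|$$
*in probability. If $\kappa^-<0<\kappa^+$, then moreover $\Pr(\lim_n WL1(b_n)=0)\to1$ as $K\to\infty$.*

*Proof.* See the appendix. The window is confined between two curves of nearly equal asymptotic slope. □

When $q>2p$, every retained particle thus underestimates the smaller silence probability and overestimates the larger one. Further data do not remove this error.

## 4.3 How Many Particles Are Needed

Suppose that $\kappa\ne0$ and that $K$ is chosen for a horizon of $n$ episodes, with $K\to\infty$ and $K\le\sqrt n/(\ln n)^{A/2}$. By Theorem 4.2 the error has order $1/K$, so $\sqrt n\,WL1(b_n)\to\infty$ in probability. The next result shows that this threshold is correct up to logarithms.

**Theorem 4.3.** *In the setting of Section 3, consider the probability that the true hyperstate is discarded within $n$ episodes, and the expected total variation distance between $b_n$ and the exact belief. Both are at most*
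$$Cn^3\exp\Big(-\frac{K(K-4)}{32(n+n_0)}\Big),$$
*where $C$ depends only on $p$, $q$ and the prior. The exact belief has error $O_P(n^{-1/2})$, and so does $b_n$ when $K\ge11\sqrt{n\ln n}$.*

*Proof.* See the appendix. One end of the window always lies far in the tail of the exact belief. □

The need for so many particles comes from selecting by weight. Consider the *Balanced* rule, which keeps one count vector and hence two hyperstates. After a silence it keeps the successor that attributes the silence to the side with fewer attributed episodes so far, choosing the left in a tie.

**Theorem 4.4.** *On Tiger with Silences, Balanced has error $O_P(n^{-1/2})$ after $n$ episodes.*

*Proof.* See the appendix. The imbalance between the sides is a positive recurrent chain. □

# 5 Examples

The following values come from Theorems 4.1 and 4.2. In the rows with an arrow, the limit in $K$ is taken first.

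| $p$ | $q$ | $\kappa$ | limit of $K\cdot WL1$ |
|---|---|---|---|
| $0.1$ | $0.8$ | $\ln 4$ | $3.05$ |
| $0.2$ | $0.8$ | $\ln 2$ | $1.39$ |
| $\downarrow0.2$ | $0.8$ | $\ln(25/8)$ | $2.28$ |
| $0.2$ | $0.2$ | $0$ | $0$ |
| $\uparrow0.2$ | $0.2$ | $-\ln2$ | $2.22$ |

At $p=q$ we have $\kappa^\pm=\pm\ln2$, so a large fixed $K$ learns the model exactly with high probability. An arbitrarily small asymmetry produces an error of order $1/K$, with a constant bounded away from zero. A symmetric test problem can therefore be unrepresentative of its neighbors.

# 6 Conclusion

On Tiger with Silences, and for large even $K$, the long-run error of Most Probable is $(2(2-p-q)|\kappa|+o(1))/K$. When $\kappa\neq0$, a growing budget must be about $\sqrt n$ to reach the statistical rate, although two well-chosen particles suffice.

The proof uses the fact that the uncertain counts lie on a line. It does not cover the original Tiger sensor, where they fill a plane, or the Weighted Distance monitor of [1]. The logarithmic gap around $K=\sqrt n$ also remains open.

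# Appendix: Theorems and Proofs

We prove Theorems 3.1, 4.1 and 4.3 first. Three further lemmas lead to Theorem 4.2, and Theorem 4.4 comes last. The positive constants $c,C$ may depend on $p,q$ and the prior.

**Lemma A.1.** *After $n$ episodes, let $W(x)=\binom mxG(x)$ and $M=n+n_0$. The second differences of $\ln W$ are at most $-1/M$. Hence, at distance $j$ from a mode, $W$ is at most $e^{-j(j-1)/(2M)}\max W$.*

*Proof.* We have
$$\frac{W(x+1)}{W(x)}=\frac{a_L+x}{x+1}\cdot\frac{m-x}{a_R-1+m-x}\cdot\frac{a_R+h_R+m-x-1}{a_L+h_L+x}.\tag{3}$$
The first two factors are nonincreasing in $x$ because $a_L,a_R\ge1$. The logarithm of the third decreases by at least $1/M$ at each step. Summing twice gives the last claim. □

**Proof of Theorem 3.1.** Call a sequence $f$ *ultra-log-concave of order $m$* if its support is an interval in $\{0,\dots,m\}$ and $f(x)/\binom mx$ is log-concave. Liggett [15] proved that the convolution of such sequences of orders $m$ and $m'$ is ultra-log-concave of order $m+m'$.

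Suppose $N_{m-1}$ is ultra-log-concave of order $m-1$. Then $\tilde N_m$ is so of order $m$. By Lemma A.1,
$$\tilde N_m(x)G(x)=\frac{\tilde N_m(x)}{\binom mx}\,W(x)$$
is strictly log-concave on its support, so its minimum there is attained only at an endpoint. Removing an endpoint preserves ultra-log-concavity, which completes the induction. □

**Proof of Theorem 4.1.** For a relation $\diamond\in\{>,\ge,<,\le\}$, let $\mu_\diamond(v)$ be the mean of $|S_j|$ at the first $j\ge1$ with $S_j\diamond0$. Put $\sigma^2=v(1-v)$. Spitzer's formula ([10]; see [11, XII.7 and XVIII.5]) states that
$$\mu_\diamond=\frac{\sigma}{\sqrt2}\exp\sum_{j\ge1}\frac{1/2-\Pr(S_j\diamond0)}{j},$$
and that the series converges. Therefore
$$e^{\kappa^+}=\frac{\mu_>}{\mu_\le}=\frac{\sigma^2}{2\mu_\le^2},\qquad e^{\kappa^-}=\frac{\mu_\ge}{\mu_<}=\frac{\sigma^2}{2\mu_<^2}.\tag{4}$$

(a) Downward steps have size $v$, so $\mu_<\le v$ and $e^{\kappa^-}\ge(1-v)/(2v)=q/(2p)$. If $q/p$ is an integer, the walk lives on $v\mathbb Z$ and descends one site at a time. Then $\mu_<=v$ and $\mu_\le=v(1-v)$, and (4) gives both values.

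(b) Ladder heights are at most $1$, and ladder times are almost surely finite. So finitely many stopped Bernoulli sequences determine each $\mu_\diamond(v)$ to any desired accuracy, and their probabilities are continuous in the parameter.

Fix such a finite set and take $v'$ slightly above $v$. On these sequences, both $\sum_{i\le j}\xi_i<jv'$ and $\sum_{i\le j}\xi_i\le jv'$ are equivalent to $\sum_{i\le j}\xi_i\le jv$. Thus $\mu_<(v')$ and $\mu_\le(v')$ tend to $\mu_\le(v)$. For $v'$ below $v$, the same argument gives the limit $\mu_<(v)$. Now apply (4).

(c) At a rational $v$ we have $\kappa^-<\kappa^+$, so one of them is nonzero. By (b), $\kappa$ is nonzero on an open interval with endpoint $v$. □

**Proof of Theorem 4.3.** Let $\Pr_0$ be the law in which $(p,q)$ is drawn from the prior, and run the monitor without normalizing. The weight of a hyperstate is then the joint $\Pr_0$-probability of the observations, of that hyperstate being the true one, and of no earlier true hyperstate having been discarded.

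Among $k+1$ consecutive candidates, one endpoint is at distance at least $k/2$ from the exact mode. The discarded weight is no larger than the exact weight of that endpoint. Applying Lemma A.1 and summing over histories and episodes gives
$$\Pr\nolimits_0(\text{true hyperstate discarded within $n$ episodes})\le n\,e^{-k(k-2)/(8M)}.$$
The exact belief is a mixture of $b_n$ and another distribution. The coefficient of the latter is the conditional probability of this event given the observations. So the same bound holds for the expected total variation distance under $\Pr_0$.

The parameters within $c/n$ of $(p,q)$ have prior mass at least a constant times $n^{-2}$. Under each of them, every sequence of $n$ sides and observations has at least a constant times its true probability. Passing from $\Pr_0$ to the true law therefore costs a factor $Cn^2$, which proves the stated bound.

Put $x^*=n/2-h_L=np/2+O_P(\sqrt n)$. For bounded $j$, the ratio (3) at $x^*+j$ is $1-(4j+O_P(1))/n$. Since the ratio is decreasing, the exact mode is $x^*+O_P(1)$. By Lemma A.1, beyond distance $\sqrt M+1$ from the mode the weights shrink by a factor $e^{-1/\sqrt M}$ or better at each step. The mean distance from the mode is thus $O(\sqrt n)$, and (1) gives error $O_P(n^{-1/2})$. Finally, for $K\ge11\sqrt{n\ln n}$ the total variation bound is $o(n^{-1/2})$. □

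The next lemma computes the ratio of the two end weights for a window that moves at constant speed.

**Lemma A.2.** *Let $v_k\to v$ and $J_k/k^2\to\infty$, and let $\xi$ be Bernoulli$(v_k)$. For $0\le j\le J_k$ define $u_j$ on $jv_k+\mathbb Z$ as follows. The function $u_{J_k}$ is a positive point mass in $[0,k)$, and*
$$u_j(y)=\mathbf 1_{[0,k)}(y)\,\mathbb E\,u_{j+1}(y+v_k-\xi)\quad(1\le j<J_k),\qquad u_0(y)=\mathbb E\,u_1(y+v_k-\xi).$$
*Then $\ln\big(u_0(0)/u_0(k)\big)=\kappa^+(v_k)+o(1)$.*

*Proof.* The recursion has two readings. As $j$ decreases, mass moves as a centered walk $X$ with steps $\xi-v_k$, killed outside $[0,k)$. Alternatively, each value $u_j(y)$ is an expectation over the walk $Y$ with steps $v_k-\xi$, started at $y$ and killed in the same way.

We will use the following consequence of optional stopping. If either walk starts at distance $d$ from an end of an interval of length $L$, its mean exit time is at most $C(d+1)(L+1)$.

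*Step 1: the mass spreads out.* Start $X$ at distance $d$ from the nearer end of $[0,k)$. By Markov's inequality it survives $L_0k^2$ steps with probability at most $C(d+1)/(L_0k)$. One step inward, followed by optional stopping, shows that it comes within $1$ of $k/2$ before being killed with probability at least $c(d+1)/k$.

Fix an integer $L_0$ so large that the first bound is at most half the second. Then $X$ comes within $1$ of $k/2$ by time $L_0k^2$ with probability at least $c(d+1)/(2k)$. From there it stays in $[k/4,3k/4]$ for $L_0k^2$ steps with probability bounded below, by the invariance principle. Hence, for $1\le j\le J_k-L_0k^2$, at least a fixed fraction of the mass of $u_j$ lies in $[k/4,3k/4]$.

A fixed fraction of that central mass survives $k^2$ more steps. Also, the largest binomial probability after $k^2$ steps is at most $C/k$. So for $1\le j\le J_k-(L_0+1)k^2$,
$$\sum_{k/4\le y\le3k/4}u_j(y)\ \ge\ c\,\|u_{j+k^2}\|_1\ \ge\ c'k\,\|u_j\|_\infty.\tag{5}$$

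*Step 2: the profile becomes a sine.* Fix an integer $L\ge2$. Scale $u_{Lk^2}$ to have maximum $1$, and view it as a step function $f$ of $y/k\in(0,1)$. Convolution with a Bernoulli law and restriction to an interval preserve log-concavity. So the sets $\{f>t\}$ are intervals, and $f=\int_0^1\mathbf 1_{\{f>t\}}\,dt$.

Let $Q_t$ be the semigroup of Brownian motion with variance $\sigma^2$, killed outside $(0,1)$. The invariance principle applies to the probability of surviving and ending in a given interval. By compactness it applies uniformly in the interval, the starting point and the rescaled time in $[L-1,L]$. Thus, uniformly over $1\le j\le k^2$ and lattice points $y\in[0,k)$,
$$u_j(y)=(Q_{L-j/k^2}f)(y/k)+o(1).$$

By (5), the first sine coefficient $f_1$ of $f$ is bounded below, independently of $L$. With $\omega=\pi^2\sigma^2/2$, the sine expansion gives
$$Q_tf(z)=f_1e^{-\omega t}\big(\sin\pi z+O(e^{-3\omega t})\big)\qquad(t\ge1).$$
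Now let $L$ grow sufficiently slowly with $k$. We obtain numbers $\Gamma_k>0$ such that, uniformly over the same $j$ and $y$,
$$u_j(y)=\Gamma_k\big(e^{\omega j/k^2}\sin(\pi y/k)+o(1)\big).\tag{6}$$

*Step 3: the two ends.* Fix a small $\epsilon>0$. Start $Y$ at $0$ and let $\tau$ be its exit time from $[0,\epsilon k)$. Let $P$ be the probability that it exits upward. The first negative value of $Y$ has mean $-\mu_>(v_k)$ and size at most $1$. So $\mathbb EY_\tau=0$ gives
$$P\cdot(\epsilon k+O(1))=\mu_>(v_k)+O(P),\qquad\text{that is,}\qquad P=\frac{\mu_>(v_k)+o(1)}{\epsilon k}.$$

Let $\tau'=\min(\tau,\lfloor\sqrt\epsilon\,k^2\rfloor)$. Then $u_0(0)=\mathbb E\,u_{\tau'}(Y_{\tau'})$, and there are three contributions.

- A downward exit contributes zero.
- The event $\tau'<\tau$ has probability $O(\sqrt\epsilon/k)$, and on it $u_{\tau'}=O(\Gamma_k)$ by (6).
- On an upward exit with $\tau'=\tau$, (6) gives the value $\Gamma_k\big(\pi\epsilon(1+O(\sqrt\epsilon))+o(1)\big)$.

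Hence
$$u_0(0)=\frac{\pi\Gamma_k}{k}\big(\mu_>(v_k)+O(\sqrt\epsilon)+o(1)\big).$$
Started at $k$, the walk is killed at the first positive time with $Y\ge k$, and its mean overshoot is $\mu_\le(v_k)$. The same calculation gives the same expression for $u_0(k)$, with $\mu_\le$ in place of $\mu_>$. Both means are at least $v_k(1-v_k)$, by considering the first step. Divide, let $\epsilon\to0$, and use (4). □

Write $\ell_m=\min I_m$ and $\operatorname{logit}y=\ln(y/(1-y))$.

**Lemma A.3.** *For every $\epsilon>0$, the following holds when $k$ is large enough and $v'$ is close enough to $v$. Suppose the candidates at the $m$-th silence are $\ell,\dots,\ell+k$, and that*
$$\ell_i<\ell+1-v'(m-i)\qquad(0\le i<m).$$
*Then*
$$\ln\frac{\tilde N_m(\ell)}{\tilde N_m(\ell+k)}\ \ge\ k\operatorname{logit}v'+\kappa^+(v')-\epsilon .$$

*Proof.* Let $I'_i$ be the interval of $k$ integers with left end $\lceil\ell-v'(m-i)\rceil$. For $0\le i<m$, each end of $I_i$ is at most the corresponding end of $I'_i$. Define $N'$ and $\tilde N'$ by the recursion in (2) with the windows $I'_i$, starting from a point mass in $I'_{-k^3}$ at time $-k^3$.

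Write $f\preceq g$ if $f(x')g(x)\le f(x)g(x')$ whenever $x<x'$. This relation is preserved by convolution with $(1,1)$, by the Cauchy–Binet formula, since that kernel has nonnegative $2\times2$ minors. It is also preserved by multiplying $f$ by $\mathbf 1_{I_i}$ and $g$ by $\mathbf 1_{I'_i}$, since $\mathbf 1_{I_i}\preceq\mathbf 1_{I'_i}$.

We have $N_0\preceq N'_0$ because $I'_0\subset[0,\infty)$. By induction $\tilde N_m\preceq\tilde N'_m$, so
$$\frac{\tilde N_m(\ell)}{\tilde N_m(\ell+k)}\ge\frac{\tilde N'_m(\ell)}{\tilde N'_m(\ell+k)}.$$

Now set
$$u_j(x-\ell+jv')=N'_{m-j}(x)\,(v')^x(1-v')^{m-j-x},$$
using $\tilde N'_m$ when $j=0$. These functions satisfy the recursion of Lemma A.2 with $J_k=m+k^3$. The last ratio equals $(v'/(1-v'))^k\,u_0(0)/u_0(k)$. Lemma A.2 holds along every sequence $v_k\to v$ and every choice of $m$, which gives the required uniformity. □

Put $D=1/(v(1-v))$, and fix $\zeta\in(1/2,1)$ with $\zeta D>D-2r$. Define
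$$m_0=\lceil k^2/\ln^2k\rceil,\qquad t(m)=\frac{\ln^3k}{k}\Big(\frac m{m_0}\Big)^{\zeta-1}.$$
As $k\to\infty$, uniformly over $m\ge m_0$,
$$t(m)=o(1),\qquad k/m=o(t(m)),\qquad m^{-1/2}\ln m=o(t(m)).\tag{7}$$

**Lemma A.4.** *Suppose that either (i) $2rz+\kappa^->0$, or (ii) $z\ge0$ and $2rz+\kappa^+>0$. With probability tending to one as $k\to\infty$, for all $m\ge0$,*
$$\ell_m\le g(m):=(v+z/k)m+2k+m\,t(m),$$
*where $m\,t(m)$ is read as $0$ at $m=0$.*

*Proof.* We work on two events, each of probability tending to one.

*Early silences.* The true number of left silences among the first $m$ is Binomial$(m,v)$. By Kolmogorov's inequality it stays within $k$ of $vm$ for all $m\le m_0$, with probability tending to one. With probability tending to one, these silences also occur within $4m_0/r$ episodes, and Theorem 4.3 shows that the true value is retained throughout. Since $|z|m_0/k=o(k)$, we get $\ell_m\le g(m)$ for $m\le m_0$.

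*Revealing observations.* At the $m$-th silence, $h_L$ is its prior count plus a sum of $m$ independent geometric variables with mean $(1-p)/r$. The same holds for $h_R$ with $q$ in place of $p$. Chernoff bounds and a union bound give, for all $m\ge m_0$,
$$\Big|\frac{h_L}m-\frac{1-p}r\Big|+\Big|\frac{h_R}m-\frac{1-q}r\Big|\le m^{-1/2}\ln m.\tag{8}$$

Suppose now that $m>m_0$ is the first index with $\ell_m>g(m)$. For large $k$ the function $g$ is increasing, so the left endpoint $\ell=\ell_{m-1}$ has just been discarded and $\ell\le g(m)<\ell+1$. Put
$$v'=g'(m)=v+z/k+\zeta t(m).$$
Since $g$ is concave, for $0\le i<m$ we have
$$\ell_i\le g(i)\le g(m)-v'(m-i)<\ell+1-v'(m-i).$$
Thus Lemma A.3 applies.

Discarding $\ell$ requires $\tilde N_m(\ell)G(\ell)\le\tilde N_m(\ell+k)G(\ell+k)$. Consequently
$$\frac1k\sum_{x=\ell}^{\ell+k-1}\ln\frac{G(x+1)}{G(x)}\ \ge\ \operatorname{logit}v'+\frac{\kappa^+(v')-o(1)}k.\tag{9}$$
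Here and below, error terms are uniform in $m\ge m_0$.

We expand both sides of (9). On the left,
$$\ln\frac{G(x+1)}{G(x)}=\ln\frac{a_L+x}{a_L+x+h_L}-\ln\frac{a_R+m-x-1}{a_R+m-x-1+h_R}.$$
By (7) and (8), this equals $F(x/m)+o(t(m))$, where
$$F(y)=\ln\frac{y}{y+(1-p)/r}-\ln\frac{1-y}{1-y+(1-q)/r}.$$
Both denominators equal $1/r$ at $y=v$, so $F(v)=\operatorname{logit}v$ and $F'(v)=D-2r$. Every $x$ in the sum satisfies $x/m=v+z/k+t(m)+o(t(m))$. The left side of (9) is therefore
$$\operatorname{logit}v+(D-2r)\big(z/k+t(m)\big)+o\big(1/k+t(m)\big).$$

Let $\kappa^\circ=\kappa^-$ in case (i). Let $\kappa^\circ=\kappa^+$ in case (ii), where $v'>v$. In both cases Theorem 4.1(b) gives $\kappa^+(v')\ge\kappa^\circ-o(1)$. The right side of (9) is therefore at least
$$\operatorname{logit}v+D\big(z/k+\zeta t(m)\big)+\kappa^\circ/k-o\big(1/k+t(m)\big).$$

Subtracting yields
$$\frac{2rz+\kappa^\circ}{k}+(\zeta D-D+2r)\,t(m)\ \le\ o\big(1/k+t(m)\big).$$
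Both coefficients on the left are positive constants. This is impossible for large $k$. □

**Proof of Theorem 4.2.** Every $z>-\kappa/(2r)$ satisfies the hypothesis of Lemma A.4. Indeed, if $\kappa^-\ge0$ then $\kappa=\kappa^-$ and (i) holds. Otherwise $\kappa=\min(\kappa^+,0)$ and (ii) holds.

Take $A=3/(1-\zeta)$. With probability tending to one, the number of silences satisfies $m\ge rn/4$ for every $n\ge K^2(\ln K)^A$. For these $m$,
$$k\,t(m)=O\big((\ln k)^{-2(1-\zeta)}\big)=o(1).$$
Each retained $x$ is less than $\ell_m+k$. Lemma A.4 and (7) therefore give $x/m\le v+(z+o(1))/k$.

Exchanging left and right replaces $x$ by $m-x$ and $v$ by $1-v$. Definition 4.1 gives $\kappa^\pm(1-v)=-\kappa^\mp(v)$, and hence $\kappa(1-v)=-\kappa(v)$. The same argument thus supplies the matching lower bound. Letting $z\downarrow-\kappa/(2r)$, we obtain
$$\frac xm=v-\frac{\kappa}{rK}+o_P(1/K),$$
uniformly over the stated $n$ and all retained $x$.

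Between two silences, $h_L$ and $h_R$ lie between their values at those silences. By (7) and (8), their ratios to $m$ are within $o(1/K)$ of $(1-p)/r$ and $(1-q)/r$. As functions of $x/m$, the estimates (1) then have limiting derivatives $r(1-p)$ and $-r(1-q)$ at $v$. Hence, uniformly,
$$\hat p=p-\frac{(1-p)\kappa}{K}+o_P(1/K),\qquad \hat q=q+\frac{(1-q)\kappa}{K}+o_P(1/K).$$
The formula for $WL1$ follows.

If $\kappa^-<0<\kappa^+$, then $z=0$ satisfies (ii) both before and after exchanging the sides. With probability tending to one, $|x/m-v|\le t(m)+3k/m$ for all $m\ge1$ and all retained $x$. For fixed $k$ this bound tends to zero as $m\to\infty$. Together with (8), it gives $WL1(b_n)\to0$. □

**Proof of Theorem 4.4.** Let $\Delta_n$ be the number of episodes attributed to the left minus the number attributed to the right. This is a Markov chain with steps $\pm1$. When positive, it increases with probability $(1-p)/2<1/2$. When negative, it decreases with probability $(1-q)/2<1/2$. It is therefore positive recurrent, and $\Delta_n=O_P(1)$.

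Both row totals are then $n/2+O_P(1)$, so
$$1-\hat p=\frac{h_L}{n/2+O_P(1)}=1-p+O_P(n^{-1/2}).$$
The same argument applies to $\hat q$. □
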